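# SECOND ORDER DUALITY AND APPROXIMATION THRESHOLDS FOR NONCONVEX QUADRATIC PROGRAMS WITH POLYNOMIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A second order dual is given for minimizing an indefinite quadratic over a compact set defined by $m$ polynomial inequalities of fixed degree $d$. Objective values are measured from a given strictly feasible point. Suppose each constraint varies over the convex hull of the feasible set by at most $W$ times its slack at that point. Then the dual and primal values are within a factor $O(d^4W^2\log 2m)$ in every dimension. A deterministic algorithm attains this factor in time polynomial in the input length, $W$, and the eccentricity of the set. Unless P = NP, the order $d^4$ is optimal already for one convex constraint with $W=2$.

For a quadratic form and one constraint given by a convex form, the factor becomes $\kappa_d+\varepsilon$, where $\kappa_4=3$ and $\kappa_d=\Theta(d\log d)$. Under the planted clique hypothesis, no polynomial time method attains a constant below $\kappa_d$.

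## 1. INTRODUCTION

Let $f(x)=x^TAx+2b^Tx$, where $A$ is any symmetric $n\times n$ matrix, and let $g_1,\dots,g_m$ be polynomials of degree at most $d$. We study the problem

**1.1** $$\underset{x\in R^n}{\text{minimize}}\ \{f(x)\mid g_j(x)\le 0,\ j=1,\dots,m\}$$

We assume that the feasible set $X$ is compact and that a strictly feasible point is given. This point is placed at the origin, and the data are scaled so that

**1.2** $$g_j(0)=-1\ \ (j=1,\dots,m),\qquad B\subset X\subset RB$$

where $B$ is the Euclidean unit ball and the eccentricity bound $R$ is known. The optimal value satisfies $f^*\le f(0)=0$. A feasible point $\hat x$ *has ratio* $\alpha$ if $f(\hat x)\le f^*/\alpha$. A number $v$ is a *bound of ratio* $\alpha$ if $\alpha f^*\le v\le f^*$. A point of ratio $\alpha$ yields the bound $\alpha f(\hat x)$ of the same ratio.

Mangasarian [15] formed his second order dual by dualizing a quadratic Taylor model and then letting the base point of the model vary. His weak duality theorem needs a Lagrangian that is uniformly convex between the primal and dual points, together with an inclusion condition. Neither can be expected for 1.1, so we change the first step of the construction. Call a $C^3$ function $\Phi$ on $R^n$ a *surrogate with constant* $\Gamma\ge1$ if

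**1.3** $$\Phi(0)=0,\qquad \Omega:=\{y\mid \Phi(y)\le1\}\subset X$$

**1.4** $$\nabla\Phi(y)(x-y)+\tfrac12(x-y)^T\nabla^2\Phi(y)(x-y)\le\Gamma\qquad\forall x\in X,\ \forall y\in\Omega$$

For every $y\in\Omega$, the following program with one quadratic constraint is then a relaxation of 1.1:

**1.5** $$\underset{p\in R^n}{\text{minimize}}\ \{f(y+p)\mid \nabla\Phi(y)p+\tfrac12p^T\nabla^2\Phi(y)p\le\Gamma\}$$

Put $L(y,u)=f(y)+u\Phi(y)$, with $\nabla$ acting on $y$ and gradients written as rows. Taking the Lagrangian dual of 1.5 and freeing $y$ gives

**1.6** $$\underset{y\in\Omega,\ p\in R^n,\ u\ge0}{\text{maximize}}\ \{f(y)-\tfrac12p^T\nabla^2L(y,u)p-\Gamma u\mid \nabla L(y,u)+p^T\nabla^2L(y,u)=0,\ \nabla^2L(y,u)\succeq0\}$$

This dual asks for a semidefinite Hessian at one point only. We show that polynomial constraints have a surrogate whose constant does not involve $n$. It involves only $d$, $\log m$ and a number $W\ge1$ such that

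**1.7** $$\max_{\operatorname{conv}X}g_j-\min_{\operatorname{conv}X}g_j\le W,\qquad j=1,\dots,m$$

For example, $W=1$ will do if $X$ is convex and the origin minimizes every $g_j$.

The main question of the paper is whether a dual of higher order, or any other polynomial time method, can do better. The table gives the best ratio of a polynomial time bound for $b=0$ and $m=1$, up to an arbitrarily small $\varepsilon$. The second and third rows are attained by the second order method.

| Constraint | Best ratio | Hardness assumes |
|---|---|---|
| sos-convex form of degree $d$ | $\Theta(d)$; $\sqrt3$ for $d=4$ | P ≠ NP (from [11]) |
| convex form of degree $d$ | $\kappa_d=\Theta(d\log d)$; $3$ for $d=4$ | planted clique |
| convex polynomial of degree $d$, $W=2$ | $\Theta(d^4)$ | P ≠ NP |
| degree at most 18, $X$ convex and symmetric, $W$ unrestricted | no constant | planted clique |

For ellipsoidal constraints, ratios of order $\log m$ are due to Nemirovski, Roos and Terlaky [18]. Nonconcentric ellipsoids are treated in [9, 23]. For the $\ell_d$ ball with $d\ge4$ even, the threshold is $((d-1)!!)^{2/d}\sim d/e$ [14, 11]. The idea of drawing a global bound from the second order optimality conditions appears in Nesterov [19], for sections of $\ell_p$ balls, and Section 2 builds on it.

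The most general published framework that we know is that of Bhattiprolu, Lee and Naor [5]. It gives constant ratios for symmetric bodies of type 2 when an auxiliary separation oracle is available, and they show that such an oracle need not exist. For a general convex polynomial constraint, even a quartic one, the published ratios known to us grow as a power of $n$ [13]. By contrast, a convex polynomial can be minimized over a polyhedron to any accuracy in polynomial time [22]. The proof uses a global quadratic minorant from [1] that is similar in spirit to 1.4.

Section 2 contains the duality theorems and the approximation ratios. Section 3 contains the lower bounds. Proofs are deferred to Section 4. In statements about running time, the data are rational and $d$ is fixed.

## 2. SECOND ORDER DUALITY

In the first three theorems $\Phi$ is any surrogate with constant $\Gamma$.

**2.1 Weak Duality Theorem** If $x\in X$ and $(y,p,u)$ is feasible for 1.6, then
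$$f(x)\ge f(y)-\tfrac12p^T\nabla^2L(y,u)p-\Gamma u\qquad\blacksquare$$

**2.2 Duality Theorem** The supremum in 1.6 is a bound of ratio $1+\Gamma$. This remains true if $p$ is held at zero. ∎

The next theorem finds a primal point of essentially the same ratio. By a *trust region subproblem* we mean the minimization of a quadratic over a Euclidean ball.

**2.3 Constructive Duality Theorem** Let $\Phi$ and its derivatives up to order three be bounded in norm by a known $M\ge1$ on $\Omega$, and let $0<\varepsilon\le1$. A point of ratio $(1+\varepsilon)(1+\Gamma)$ can be found with a number of trust region subproblems and evaluations of $\Phi,\nabla\Phi,\nabla^2\Phi$ that is polynomial in $R$, $M$ and $1/\varepsilon$.

If in addition $b=0$ and $\tfrac12x^T\nabla^2\Phi(y)x\le\Gamma$ for all $x\in X$ and $y\in\Omega$, the point has ratio $(1+\varepsilon)\Gamma$. ∎

We now apply these theorems to polynomial constraints. Neither the $g_j$ nor $X$ need be convex.

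**2.4 Theorem** Let 1.2 and 1.7 hold, with $W$ known, and put $\beta=2\ln 2m$. Then

**2.5** $$\Phi(x)=\frac2\beta\ln\Big(\frac1m\sum_{j=1}^me^{\beta(g_j(x)+1)}\Big)$$

is a surrogate with constant $(4+\beta)d^4W^2$. A point of ratio $(7+2\ln m)\,d^4W^2$ can be found deterministically in time polynomial in the input length, $W$ and $R$. If $X$ is convex, $R$ may be replaced by $\log R$ in the running time. ∎

For convex constraints one can choose the origin and so remove $W$. The result is then naturally stated in terms of the range of $f$.

**2.6 Corollary** Let 1.2 hold, let the $g_j$ be convex, and put $\bar f=\max_Xf$. In time polynomial in the input length and $\log R$ one can find $\hat x\in X$ with
$$\bar f-f(\hat x)\ge\frac{\bar f-f^*}{4(7+2\ln m)(m+1)^2d^4}\qquad\blacksquare$$

Homogeneous constraints allow a much smaller ratio. For even $d$, let $\mathcal C_d$ be the set of convex binary forms $\psi(s,t)$ of degree $d$ that are even in each variable and satisfy $\psi(1,0)=\psi(0,1)=1$. Define

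**2.7** $$\kappa_d=\sup_{\psi\in\mathcal C_d}\ \frac1d\,\frac{\partial^2\psi}{\partial t^2}(1,0)$$

**2.8 Theorem** Let 1.2 hold with $g_j=G_j-1$, where each $G_j$ is a convex form of even degree $d$. In deterministic time polynomial in the input length, $\log R$ and $1/\varepsilon$, one can find a point of ratio
$$1+e(\kappa_d+2\ln m)+\varepsilon$$
If $m=1$ and $b=0$, the point has ratio $\kappa_d+\varepsilon$, and every local minimizer of 1.1 has ratio $\kappa_d$. ∎

**2.9 Theorem** We have $\kappa_2=1$ and $\kappa_4=3$. There are absolute constants $c,C>0$ such that, for all even $d$,
$$c\,d\ln d\le\kappa_d\le C\,d\ln d\qquad\blacksquare$$

The value of $\kappa_4$ is equivalent to the generalized Cauchy–Schwarz inequality for convex quartics of El Khadir [7], who also uses reduction to binary forms. The upper bound follows Harris's argument for Markov inequalities on normed spaces [12]. Harris's order $d\ln d$ is sharp for arbitrary forms [21]. The new point is that it remains sharp for the second derivatives of convex forms, although the $\ell_d$ ball gives only $d-1$.

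## 3. LIMITS OF HIGHER ORDER DUALITY

The negative results of this section concern bounds. They therefore apply both to primal algorithms and to every dual problem, of any order, whose value can be computed in polynomial time. They hold for instances in which $R$ is polynomial in $n$.

**3.1 Theorem** Suppose P ≠ NP. There is an absolute constant $c>0$ such that, even for $b=0$, no polynomial time algorithm computes a bound of ratio

(a) $c\,d^4$, for one convex constraint of degree at most $d$ with $W=2$, where $d\ge2$ is fixed;

(b) $c\,W^2$, for linear constraints, where the integer $W\ge2$ is fixed. ∎

The remaining factor $\ln m$ in Theorem 2.4 is nearly necessary too. For the cube, the ratio $(\log n)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions [16].

For convex forms we determine the threshold exactly, under a standard average case assumption.

**3.2 Planted Clique Hypothesis** For every fixed $0<\gamma<1/2$, no randomized polynomial time algorithm distinguishes the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^\gamma\rceil$ random vertices, with probability at least $2/3$ in each case.

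Only $\gamma=2/5$ is used below.

**3.3 Threshold Theorem** Assume 3.2. Let $d\ge4$ be even and let $1\le\alpha<\kappa_d$. No randomized polynomial time algorithm computes a bound of ratio $\alpha$ for
$$\text{minimize}\ \{-\|x\|^2\mid G(x)\le1\}$$
for all positive definite convex forms $G$ of degree $d$. ∎

Together with Theorem 2.8, this says that no polynomial time method has a better worst case ratio than an arbitrary local minimizer.

Convexity of the feasible set cannot replace the hypotheses on the polynomials.

**3.4 Theorem** Assume 3.2. No randomized polynomial time algorithm computes a bound of any constant ratio for the minimum of $-\|x\|^2$ subject to one polynomial inequality of degree at most 18, even when $X$ is promised to be a convex body with $X=-X$. ∎

A higher order dual does help when convexity has an algebraic certificate. A form $G$ is *sos-convex* if $z^T\nabla^2G(x)z$ is a sum of squares in $(x,z)$.

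**3.5 Proposition** Let $b=0$, $m=1$ and $g_1=G-1$, with $G$ an sos-convex form of degree $d$. Consider the linear functionals $\Lambda$ on polynomials of degree at most $d$ that are nonnegative on squares and satisfy
$$\Lambda(1)=1,\qquad\Lambda(G)\le1,\qquad\Lambda(\|x\|^d)\le R^d$$
The minimum of $\Lambda(f)$ is a bound of ratio $ed$, and of ratio $\sqrt3$ if $d=4$. ∎

This is the usual moment relaxation, analyzed by Gaussian rounding. It is a bounded, strictly feasible semidefinite program of polynomial size, to which the ellipsoid method applies. Under 3.2, convex forms are therefore strictly harder than sos-convex forms for $d=4$ and for all large even $d$. We do not know whether Theorem 3.3 holds under a worst case assumption.

## 4. PROOFS

We use two elementary facts. If $Q$ is a quadratic with $Q(0)=0$ and $0<\tau\le1$, then

**4.1** $$Q(h)\ge\tau^{-2}\min\{Q(\tau h),Q(-\tau h)\}$$

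If a polynomial $P$ of degree at most $d$ has oscillation at most $W$ on $[0,1]$, then repeated use of Markov's inequality gives

**4.2** $$|P^{(i)}(t)|\le\tfrac12(2d^2)^iW,\qquad 0\le t\le1,\ i\ge1$$

Recall also that $G^{1/d}$ is a seminorm when $G$ is a convex form of even degree $d$.

**4.3 Lemma** If $G$ is a convex form of even degree $d$ and $N=G^{1/d}$, then
$$x^T\nabla^2G(y)x\le d\,\kappa_d\,N(y)^{d-2}N(x)^2$$

Proof: By adding $\delta\|x\|^d$ and letting $\delta\to0$, we may suppose that $G$ is positive definite. By homogeneity we may take $N(x)=N(y)=1$. Then $\psi(s,t)=\frac12(G(sy+tx)+G(sy-tx))$ belongs to $\mathcal C_d$, and $\psi_{tt}(1,0)=x^T\nabla^2G(y)x$. Q.E.D.

**Proof of Theorem 2.1** Put $h=x-y$ and $H=\nabla^2L(y,u)$. Since $f$ is quadratic,
$$\begin{aligned}f(x)+\Gamma u&\ge f(y)+\nabla L(y,u)h+\tfrac12h^THh&&\text{(by 1.4)}\\&=f(y)-\tfrac12p^THp+\tfrac12(h-p)^TH(h-p)&&\text{(by dual feasibility)}\end{aligned}$$
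The last term is nonnegative. Q.E.D.

**Proof of Theorem 2.2** Let $u>-f^*$, and let $y$ minimize $L(\cdot,u)$ over the compact set $\Omega$. Where $\Phi=1$ we have $L\ge f^*+u>0=L(0,u)$, so $\Phi(y)<1$. Hence $\nabla L(y,u)=0$ and $\nabla^2L(y,u)\succeq0$. The point $(y,0,u)$ is thus dual feasible, with value at least $f^*-\Gamma u$. Let $u$ decrease to $-f^*$, and use Theorem 2.1 for the opposite inequality. Q.E.D.

**Proof of Theorem 2.3** Put $\eta=\varepsilon/8$, $\theta=\eta/(4R^2)$ and $\rho=\theta/M$. Compute $u_0=-\min_Bf$. By 4.1, $f^*\ge-R^2u_0$, so we may suppose $u_0>0$.

For $u=u_0(1+\eta)^i$, $i=0,1,\dots$, run the following phase, starting at $y=0$.

(i) Minimize $Q(p)=\nabla L(y,u)p+\frac12p^T\nabla^2L(y,u)p$ over $\|p\|\le\rho$.

(ii) If the minimum is at least $-u\theta\rho^2$, stop the algorithm.

(iii) Otherwise replace $y$ by $y+p$. If now $\Phi(y)>1-\eta$, the phase is complete. If not, return to (i).

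The output $\hat x$ is the best point among the iterates and the minimizer over $B$.

Each step starts with $\Phi(y)\le1-\eta$, and $M\rho<\eta$, so the whole step lies in $\Omega$. By Taylor's theorem it lowers $L$ by at least $u\theta\rho^2-uM\rho^3/6=\frac56u\theta\rho^2$. Since $L(0,u)=0$ and $L\ge-(R^2+M)u$ on $\Omega$, a phase has polynomially many steps.

A complete phase ends with $f(y)\le-u\Phi(y)<-(1-\eta)u$. This requires $(1-\eta)u\le R^2u_0$, so the algorithm stops within $O(\eta^{-1}\ln2R)$ phases. The preceding phase, or the definition of $u_0$, shows that the final $u$ satisfies

**4.4** $$u\le-\frac{1+\eta}{1-\eta}f(\hat x)$$

Let $y$ be the final iterate and let $x\in X$. By (ii) and 4.1 with $\tau=\rho/(2R)$, we have $Q(x-y)\ge-\eta u$. By 1.4, $Q(x-y)\le f(x)-f(y)+\Gamma u$. Hence
$$f^*\ge f(\hat x)-(\Gamma+\eta)u$$
The first assertion follows from 4.4, because $(1+\eta)^2/(1-\eta)\le1+\varepsilon$.

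For the second assertion, average (ii) over $\pm p$ to get $\frac12x^T\nabla^2L(y,u)x\ge-u\theta\|x\|^2\ge-\eta u$. The left side is at most $f(x)+\Gamma u$. So $f^*\ge-(\Gamma+\eta)u$, and 4.4 applies again. Q.E.D.

After a change of constants, this argument tolerates errors of a small fixed multiple of $u\theta\rho^2$ in $L$ and $Q$. It therefore suffices to evaluate $\Phi$ and its derivatives, solve the subproblems, and store the iterates to polynomially many bits. Trust region subproblems can be solved to that precision in polynomial time [25].

**Proof of Theorem 2.4** Clearly $\Phi(0)=0$, and
$$\Phi\ge2(\max_jg_j+1)-\frac{2\ln m}{\beta}\ge2\max_jg_j+1$$
This gives 1.3.

For $x,y\in X$, the polynomials $P_j(t)=g_j(y+t(x-y))$ satisfy 4.2. Let $\pi_j$ be probabilities proportional to $e^{\beta g_j(y)}$. The left side of 1.4 is at most
$$\sum_j\pi_j\big(2P_j'(0)+P_j''(0)+\beta P_j'(0)^2\big)\le2d^2W+2d^4W+\beta d^4W^2\le(4+\beta)d^4W^2$$

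Wilhelmsen's inequality [24] states that, on a convex body of minimal width $w$, a polynomial $P$ of degree at most $d$ satisfies $\|\nabla P\|\le(4d^2/w)\max|P|$. Applied repeatedly on $\operatorname{conv}X\supset B$, it bounds the derivatives of $g_j$ of order $i\ge1$ by $(2d^2)^iW$. So $M$ may be taken polynomial in $d$, $W$ and $\beta$. Theorem 2.3 with $\varepsilon=1/(20(1+\ln m))$ gives the stated ratio.

Now let $X$ be convex and let $x\in X$. By 4.2 and Taylor's formula,
$$|g_j(tx)+1|\le\tfrac W2(e^{1/W}-1)<1\qquad\text{for }|t|\le1/(2d^2W)$$
Thus $X\subset2d^2W\,(X\cap-X)$. In time polynomial in the input length and $\log R$, the ellipsoid method finds an ellipsoid $E$ centered at the origin with $E\subset X\cap-X\subset2n^2E$ [10, Sections 4.3 and 4.6]. After a linear change of variables, $R\le4d^2Wn^2$. Q.E.D.

**Proof of Corollary 2.6** Since $\min_Xg_j\le-1$, the ellipsoid method finds points $x^j\in X$ with $g_j(x^j)\le\frac12\min_Xg_j$. Put $x^0=(m+1)^{-1}\sum_jx^j$. By convexity,
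$$x^0+\frac{B}{m+1}\subset X,\qquad g_j(x^0)\le\frac{\min_Xg_j}{2(m+1)}$$
With the origin moved to $x^0$ and the data rescaled, 1.7 holds with $W=2(m+1)$. Theorem 2.4 gives $f(x^0)-f(\hat x)\ge(f(x^0)-f^*)/\alpha$, where $\alpha$ is the stated denominator. Add the inequality $\bar f-f(x^0)\ge(\bar f-f(x^0))/\alpha$. Q.E.D.

**Proof of Theorem 2.8** Here $X$ is convex and $W=1$, so as above we may suppose that $R$ is polynomial in $n$. Put
$$r=\max\{1,\lceil2\ln m/d\rceil\},\quad q=rd,\quad G=\sum_jG_j^r,\quad N=G^{1/q},\quad N_j=G_j^{1/d},\quad\kappa=\kappa_d+q-d$$
Then $\kappa\le\kappa_d+2\ln m$, and $N^2\le m^{2/q}\le e$ on $X$. Lemma 4.3, the bound $|\nabla G_j(y)x|\le dN_j(y)^{d-1}N_j(x)$ and Hölder's inequality give
$$x^T\nabla^2G(y)x\le q\kappa\sum_jN_j(y)^{q-2}N_j(x)^2\le q\kappa N(y)^{q-2}N(x)^2$$

Let $\Psi(x,s)=(G(x)+s^q)^{2/q}$ and $0<\delta\le\frac12$. Because the outer power is concave,

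**4.5** $$\tfrac12(x,s)^T\nabla^2\Psi(y,\delta)(x,s)\le\kappa N(x)^2+qs^2$$

where the Hessian is taken in all $n+1$ variables. Put $\Phi(x)=(\Psi(x,\delta)-\delta^2)/(1-\delta^2)$, which satisfies 1.3.

Since $\Psi$ is homogeneous of degree two, its second order Taylor polynomial at $(y,\delta)$ is the left side of 4.5. As $\Psi\ge0$, taking $s=\delta$ proves 1.4 with
$$\Gamma=\frac{\kappa m^{2/q}+q\delta^2}{1-\delta^2}$$
Taking $s=0$ proves the additional Hessian hypothesis of Theorem 2.3.

It remains to bound $M$. For a unit vector $h$ let $P(t)=G(y+th)+\delta^q$. Since $N(h)\le2$,
$$0<P(t)\le(P(0)^{1/q}+2|t|)^q\le eP(0)\qquad\text{for }|t|\le\delta/(2q)$$
Markov's inequality gives $|P^{(i)}(0)|\le e(2q^3/\delta)^iP(0)$. Differentiating $P^{2/q}$ shows that $M$ is polynomial in $q/\delta$. Theorem 2.3, with $\delta$ and its accuracy parameter of inverse polynomial size, yields both stated ratios.

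Finally let $m=1$ and $b=0$, and let $y$ be a local minimizer. If $N(y)<1$, then $A\succeq0$ and $f(y)=0=f^*$. If $N(y)=1$, then $u=-f(y)\ge0$, and by homogeneity $y$ is an unconstrained local minimizer of $f+uN^2$. For $x\in X$ it follows that
$$f(x)\ge-\frac u2x^T\nabla^2(N^2)(y)x\ge-\frac ud\,x^T\nabla^2G(y)x\ge\kappa_df(y)$$
Q.E.D.

**Proof of Theorem 2.9** The form $\frac12((s+t)^d+(s-t)^d)$ shows that $\kappa_d\ge d-1$. The set $\mathcal C_2$ contains only $s^2+t^2$. If $s^4+6as^2t^2+t^4$ is convex, its second derivative at $(1,1)$ in the direction $(1,-1)$ forces $a\le1$. Thus $\kappa_2=1$ and $\kappa_4=3$.

*Upper bound.* Let $\psi\in\mathcal C_d$ and $P(t)=\psi_t(1,t)/d$. Since $\psi^{1/d}$ is a seminorm, $|P(t)|\le(1+|t|)^{d-1}$ for real $t$. In each half plane, $\ln|P|$ is at most the Poisson integral of its boundary values. Let $Z$ be a standard Cauchy variable. For complex $|z|\le\rho\le1$ we obtain
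$$\ln|P(z)|\le d\,\mathbb E\ln(1+\rho+\rho|Z|)\le C\,d\rho\ln(e/\rho)$$
For $\rho=1/(d\ln d)$ the right side is bounded by an absolute constant. Cauchy's estimate gives $P'(0)=O(d\ln d)$.

*Lower bound.* We may suppose that $d$ is large. Put $\ell=\lfloor d/14\rfloor$, $J=\lfloor\ln\ell\rfloor$ and $\mu=\lfloor\ell/J\rfloor$. We first construct a positive even polynomial $P$ of degree at most $4\ell$ such that, for an absolute constant $\eta>0$,

**4.6** $$|(\ln P)'|\le8,\qquad(\ln P)''\ge-6/\ell,\qquad(\ln P)''(0)\ge\eta J$$

Let $S_\ell(x)=\prod_{k=1}^\ell(1+x^2/k^2)$. Comparison with an integral gives $|(\ln S_\ell)'|\le\pi$. The infinite product is $\sinh(\pi x)/(\pi x)$, and the second derivative of its logarithm is $x^{-2}-\pi^2/\sinh^2\pi x$. This function is positive, continuous and asymptotic to $x^{-2}$. The factors with $k>\ell$ contribute at most $\sum_{k>\ell}2/k^2\le2/\ell$ to it. Hence, with $v(x)=1/(1+x^2)$ and an absolute constant $c_0>0$,

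**4.7** $$(\ln S_\ell)''\ge c_0v-2/\ell$$

The same estimates hold with $\mu$ in place of $\ell$.

Next define
$$\varphi(x)=2\sum_{k=1}^\mu\arctan\frac x{Jk},\qquad F(\theta)=-2\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)\frac{\cos j\theta}{j^2},\qquad h=v\cdot(F\circ\varphi)$$
We have $0<\varphi'\le\varphi'(0)$ and $|\varphi''|\le4$. Also $\varphi'(0)=\frac2J\sum_{k\le\mu}\frac1k$ lies in $[1,3]$ for large $d$.

The function $F''+1$ is the Fejér kernel. So $F''\ge-1$, $F''(0)=J$ and $|F'|\le\pi$. Moreover $|F|\le4$ and $F(0)<0$. Since $|v'|\le v$ and $|v''|\le2v$, it follows that

**4.8** $$|h|\le4v,\qquad|h'|\le14v,\qquad h''\ge-50v,\qquad h''(0)\ge J$$

Set
$$P(x)=S_\ell(x)\,S_\mu(x/J)^J\,(1+\eta h(x))$$
The identity $e^{i\varphi(x)}=S_\mu(x/J)^{-1}\prod_{k\le\mu}(1+ix/(Jk))^2$ shows that $S_\mu(x/J)^J\cos j\varphi(x)$ is an even polynomial of degree at most $2\ell$ for $j\le J$. Also $1+x^2$ divides $S_\ell$. So $P$ is an even polynomial of degree at most $4\ell$.

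By 4.8, a small absolute $\eta$ gives
$$1+\eta h\ge\tfrac12,\qquad|(\ln(1+\eta h))'|\le1,\qquad(\ln(1+\eta h))''\ge-c_0v$$
Then $|(\ln P)'|\le2\pi+1$, and 4.7 gives $(\ln P)''\ge-2/\ell-2/(J\mu)\ge-6/\ell$. At the origin $h<0$ and $h'=0$, and the first two factors of $P$ contribute positively to $(\ln P)''$. This proves 4.6.

Now put $U(\theta)=\ln P(\ell\sin\theta)$ and define
$$G(r\cos\theta,r\sin\theta)=r^dP(\ell\sin\theta)$$
Since $P$ is even and $4\ell\le d$, this is a binary form of degree $d$. By 4.6, $U''\ge-14\ell\ge-d$. Hence $\sigma=e^{U/d}$ satisfies $\sigma+\sigma''\ge0$, which is the condition for $r\sigma(\theta)$ to be convex. So $G$ is convex. Again by 4.6,
$$G(1,0)=P(0),\qquad G(0,1)\le e^{d}P(0),\qquad G_{tt}(1,0)=P(0)(d+U''(0))\ge\eta\ell^2JP(0)$$
Lemma 4.3 now gives $\kappa_d\ge\eta\ell^2J/(e^2d)\ge c\,d\ln d$. Q.E.D.

**Proof of Theorem 3.1** There are constants $\Delta$ and $0<a_0<a_2$ for which the following problem is NP-hard [3, 20]. Given a graph on $n$ vertices with maximum degree at most $\Delta$, decide whether its independence number $\nu$ is at least $a_2n$ or at most $a_0n$.

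Let $Q$ be the identity plus the adjacency matrix. Fix a rational $a_1\in(a_0,a_2)$ and put
$$f(x)=\frac1n\Big(x^TQx-\frac{(\sum_ix_i)^2}{a_1n}\Big)$$
If $\nu\ge a_2n$, the indicator of a largest independent set gives $f\le-c_1$, where $c_1=a_2(a_2/a_1-1)$.

Suppose instead that $\nu\le a_0n$. The Motzkin–Straus theorem [17] gives $(\sum_ix_i)^2\le\nu\,x^TQx$ for $x\ge0$. So $nf(x)\ge c_2\|x\|^2$ for $x\ge0$, where $c_2=1-a_0/a_1$. The matrix of $nf$ has norm at most $c_3=1+\Delta+1/a_1$. Splitting an arbitrary $x$ into its positive and negative parts, we get

**4.9** $$nf(x)\ge c_2\|x_+\|^2-2c_3\|x_+\|\|x_-\|-c_3\|x_-\|^2\ge-c_4\|x_-\|^2$$

where $c_4=c_3+c_3^2/c_2$. Consequently, if $X\supset[0,1]^n$ and $\|x_-\|^2\le\zeta n$ on $X$, a bound of ratio less than $c_1/(c_4\zeta)$ separates the two cases.

For (b), take the box $[-1/(W-1),1]^n$. It satisfies 1.7, and $\zeta=4/W^2$ will do.

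For (a), let $k=\lfloor(d+2)/4\rfloor\ge d/5$, let $T_k$ be the Chebyshev polynomial, and put
$$K(t)=\frac{1-T_k(1-2t)}{2k^2t}$$
This is a polynomial of degree $k-1$. It satisfies $0\le K(t)\le\min\{1,1/(k^2t)\}$ on $(0,1]$, and $K(t)\ge1$ for $t\le0$.

Define $\phi$ by $\phi''=k^4K^4$ and $\phi(1)=\phi'(1)=0$. Then $\phi$ is convex and nonnegative, has degree $4k-2\le d$, and decreases on $(-\infty,1]$. Furthermore
$$\phi(0)=\int_0^1tk^4K(t)^4\,dt\le1,\qquad\phi(t)\ge\tfrac12k^4t^2\quad(t\le0)$$
Take $g_1(x)=\frac1n\sum_i\phi(x_i)-\phi(0)-1$. Then $g_1(0)=-1$ and $-2\le g_1\le0$ on $X$. Also $X\supset[0,1]^n$, and $\zeta=4/k^4$ will do.

In both cases $X$ contains a ball of constant radius and lies in a ball of polynomial radius. A rescaling of $x$ gives 1.2. Q.E.D.

The next lemma converts a graph into forms that uniformly approximate the powers $t^4,t^6,\dots$ of a hidden linear function $t$. It uses the parity tensor of Frieze and Kannan [8].

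**4.10 Lemma** Let a graph be drawn from either distribution in 3.2, with clique size $k=\lceil n^{2/5}\rceil$. Let $w=0$ if no clique is planted. Otherwise let $w$ be the indicator of the clique divided by $\sqrt k$. For each fixed $j\ge2$ one can compute from the graph, in polynomial time, a nonnegative rational form $\tau_j$ of degree $2j$ with the following property. With probability $1-o(1)$, the difference $\tau_j(x)-(w^Tx)^{2j}$, its gradient and its Hessian are $o(1)$ in norm, uniformly on $B$.

Proof: Let $E_{ij}=1$ for edges and $E_{ij}=-1$ for nonedges. Put $T_{ijl}=E_{ij}E_{jl}E_{il}$ for distinct indices, and $T_{ijl}=0$ otherwise. We measure trilinear forms by their maximum over triples of unit vectors. For $G(n,1/2)$, with probability $1-o(1)$, we have $\|T\|=O(\sqrt n\ln^4n)$ [8; 6, Theorem 9].

In the planted case, split $T$ into eight blocks according to which indices lie in the clique.

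A block with at most one index in the clique is unchanged by the planting, so its norm is $O(\sqrt n\ln^4n)$.

The block with three indices in the clique differs from $k^{3/2}w^{\otimes3}$ in at most $3k^2$ entries, each by 1. The difference has norm at most $\sqrt3\,k$.

For the remaining blocks, let $D$ be the $(n-k)\times k$ matrix of independent signs between the other vertices and the clique. On unit vectors such a block has the value
$$\sum_lz_l\big((Dx)_l(Dy)_l-x^Ty\big)\le\|D\|_{2\to4}^2+\sqrt n$$
By [4], $\mathbb E\|D\|_{2\to4}=O(n^{1/4}+k^{1/2})$. So with probability $1-o(1)$ these blocks have norm $O(\sqrt n\ln^2n)$.

Since $k^{3/2}\ge n^{3/5}$, in both cases $S=k^{-3/2}T$ satisfies $\|S-w^{\otimes3}\|=o(1)$. Put
$$\tau_2(x)=\|S(x,x,\cdot)\|^2,\qquad\tau_3(x)=S(x,x,x)^2$$
and form every other $\tau_j$ as a product of these. The values have the stated accuracy on $B$, and by homogeneity on $2B$. Markov's inequality along line segments gives the same accuracy for the derivatives. Q.E.D.

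**Proof of Theorem 3.3** Choose $\psi\in\mathcal C_d$ with $\kappa:=\psi_{tt}(1,0)/d>\alpha$. The form $\psi(s,t/\sqrt\kappa)$ begins with $s^d+\frac d2s^{d-2}t^2$. So on substituting $s^2=r^2-t^2$ the term in $t^2$ cancels, and
$$\psi(s,t/\sqrt\kappa)=r^d+\sum_{j=2}^{d/2}\beta_jr^{d-2j}t^{2j}$$
Only the powers supplied by Lemma 4.10 remain. Define
$$G_w(x)=\|x\|^d+\sum_{j=2}^{d/2}\beta_j\|x\|^{d-2j}(w^Tx)^{2j}$$

If $w=0$, this is $\|x\|^d$. If $\|w\|=1$, it equals $\psi(\|x-tw\|,t/\sqrt\kappa)$ with $t=w^Tx$. It is then convex, because $\psi$ is convex and is nondecreasing in $s\ge0$. In this case $G_w(w)=\kappa^{-d/2}$.

Fix a rational $\delta>0$ with $(\kappa^{-d/2}+3\delta)^{-2/d}>\alpha$. From the graph compute
$$G(x)=(1+2\delta)\|x\|^d+\sum_{j=2}^{d/2}\beta_j'\|x\|^{d-2j}\tau_j(x)$$
where the $\beta'_j$ are fixed rationals sufficiently close to the $\beta_j$. By Lemma 4.10, with probability $1-o(1)$, the form $G-G_w-2\delta\|x\|^d$ and its Hessian have norm at most $\delta$ on the unit sphere. The Hessian of $2\delta\|x\|^d$ is at least $2\delta dI$ there. So $G$ is convex, and
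$$G_w(x)+\delta\|x\|^d\le G(x)\le G_w(x)+3\delta\|x\|^d$$
In particular, the feasible set lies between two balls of constant radius.

Without a clique, $G\ge\|x\|^d$ and $f^*\ge-1$. With a clique, $f^*\le-G(w)^{-2/d}<-\alpha$. A bound of ratio $\alpha$ is at least $-\alpha$ in the first case and less than $-\alpha$ in the second. Computing it in polynomial time would contradict 3.2. Q.E.D.

**Proof of Theorem 3.4** For a sufficiently large integer $C$, the function
$$\omega(t)=t^2-(1+t^6)^{1/3}+C(1+t^4)^{1/3}$$
is convex. Indeed, the second derivative of the first two terms equals 2 at the origin and is $O(t^{-6})$ at infinity. The second derivative of $(1+t^4)^{1/3}$ is $t^2(4+\frac49t^4)(1+t^4)^{-5/3}$, which is positive for $t\ne0$ and has order $|t|^{-2/3}$ at infinity.

Fix an integer $\lambda\ge2$ and put $\beta=1-1/\lambda$. Choose an integer $\ell\ge1+2C$ so large that $\omega(\sqrt{\lambda\ell/2})\le\ell/4$. This is possible because $\omega(t)=O(|t|^{4/3})$ at infinity. Let $h=a_1+a_2+a_3$, where
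$$a_1=\|x\|^2-\ell,\qquad a_2=-\beta(1+\tau_3(x))^{1/3},\qquad a_3=\beta C(1+\tau_2(x))^{1/3}$$
We have
$$\sum_ia_i^3-3a_1a_2a_3=\tfrac12h\sum_{i<j}(a_i-a_j)^2$$
and $a_2\ne a_3$. So $(\sum_ia_i^3)^3-27a_1^3a_2^3a_3^3$ has the same sign as $h$. This is an even rational polynomial of degree at most 18, and it defines $X=\{h\le0\}$.

Assume the event of Lemma 4.10, with $n$ large. Then $B\subset X$. Also $\tau_3(x)\le(1+o(1))\|x\|^6$, so $X$ lies in the fixed ball $\|x\|^2\le2\lambda(\ell+1)$.

On that ball, $h$ and its Hessian are within $o(1)$ of those of the function obtained by replacing each $\tau_j$ with $t^{2j}$, where $t=w^Tx$. That function is
$$\|x\|^2-\beta t^2+\beta\omega(t)-\ell$$
and its Hessian is at least $(2/\lambda)I$. Hence $X$ is convex.

Without a clique, $\|x\|^2\le2\ell$ on $X$. With a clique, $h(\sqrt{\lambda\ell/2}\,w)\le-\ell/4+o(1)$, so $f^*\le-\lambda\ell/2$. A bound of ratio less than $\lambda/4$ separates the two cases, and $\lambda$ is arbitrary. Q.E.D.

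**Proof of Proposition 3.5** Evaluation at any point of $X$ is admissible, so an optimal $\Lambda$ has $\Lambda(f)\le f^*$. After averaging $\Lambda$ with its reflection, we may suppose that its odd moments vanish. Let $\xi$ be a centered Gaussian vector with covariance $\Lambda(xx^T)$. Since $f\ge f^*G^{2/d}$ everywhere,
$$\Lambda(f)=\mathbb Ef(\xi)\ge f^*\,(\mathbb EG(\xi))^{2/d}$$
It remains to bound $\mathbb EG(\xi)$.

The product functional $\Lambda^{\otimes j}$ is nonnegative on sums of squares of degree at most $d$ in $x^1,\dots,x^j$, because its moment matrix is a principal submatrix of a Kronecker power. For sos-convex $G$, the polynomial $G(x)-G(y)-\nabla G(y)(x-y)$ is a sum of squares [2, Theorem 3.1]. Hence so are $G$ and $\frac1j\sum_iG(x^i)-G(\frac1j\sum_ix^i)$. Therefore
$$0\le Q(j):=\Lambda^{\otimes j}\big(G(x^1+\dots+x^j)\big)\le j^d$$

Expand $Q(j)$ multilinearly and group the terms by the partition of the $d$ arguments that they induce. Only partitions into even blocks contribute. So $Q$ is a polynomial in $j$ of degree at most $k=d/2$. Its coefficient of $j^k$ is the sum over pairings, which equals $\mathbb EG(\xi)$ by Wick's formula. The $k$th difference of $Q$ at zero now gives
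$$\mathbb EG(\xi)\le2^kk^d/k!\le(ed)^{d/2}$$

For $d=4$, let $T$ be the symmetric 4-linear form of $G$. The polynomial
$$G(x)+G(y)-2T(x,x,y,y)=T(x+y,x+y,x-y,x-y)$$
is a sum of squares by sos-convexity. Hence $\mathbb EG(\xi)=3\Lambda^{\otimes2}(T(x,x,y,y))\le3$. Q.E.D.
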